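# Automatic Exploration Adjustment for Bandit Learning in Strongly Monotone Games with Minimax Last-Iterate Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who observes only its own noisy cost must perturb its action in order to learn, and the perturbed action must remain feasible. We determine, up to logarithmic factors, how fast such players can reach the equilibrium of an $\alpha$-strongly monotone game on arbitrary convex action sets. Suppose there are $N$ players with total dimension $d$, and each cost is $\beta$-smooth and $G$-Lipschitz in its owner's action. The minimax squared distance after $T$ rounds is then of order
$$\min\left\{\frac{d\sqrt\beta}{\alpha^{3/2}\sqrt T},\ \frac{N^{1/3}(dG)^{2/3}}{\alpha^{4/3}T^{1/3}}\right\}.$$
The upper bound holds with high probability for the actions actually played by an uncoupled method. Each player sets the covariance of a Gaussian policy from its margins to the boundary so that a joint chance constraint holds, and turns exploration off when a draw is unsafe. The lower bound holds even for centralized learners, and it shows that games are strictly harder than bandit convex optimization.

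## 1. Introduction

In payoff-based learning, several players repeatedly choose actions and each sees only the cost it incurred. Gradients must be estimated from exploratory actions. This is easy when any point may be tried. Prices, bids and allocations, however, are restricted to feasible sets, and equilibria often lie on the boundary, where there is little room to explore.

Strongly monotone games are the standard test case. Bravo et al. (2018) obtained a squared distance to equilibrium of order $T^{-1/3}$, and later work improved the exponent to $1/2$ for smooth games. Ba et al. (2021) asked whether games are inherently harder than optimization, and answered no as far as this exponent is concerned. The minimax rate itself remained undetermined. The upper bounds depend on the shape of the action sets and on the interaction between players, while the known lower bound, $\Omega(d/\sqrt T)$, comes from a single player (Shamir, 2013).

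We close this gap with an idea from safe reinforcement learning. Okawa, Sasaki and Iwane (2020) take the variance of a Gaussian policy as large as the current constraint margins allow under a *joint chance constraint*, and switch to a non-exploratory input when exploration is unsafe. We extend their rule from a scalar variance and finitely many constraints to a covariance matrix and an arbitrary convex body. Up to logarithms, the resulting covariance exceeds that of the usual ellipsoidal exploration by a factor equal to the player's dimension. Our upper bound depends neither on the shape of the sets nor on the strength of the interaction. Our lower bound shows that the dependence on curvature is unavoidable in games, although it is avoidable in optimization.

Section 2 formulates the problem. Section 3 gives the exploration rule, proves the upper bound and compares it with earlier work. Section 4 proves the lower bound, and Section 5 concludes.

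## 2. Problem Formulation

Player $i\in\{1,\dots,N\}$ has an action set $K_i\subset\mathbb R^{d_i}$ that is compact and convex with nonempty interior. Let $K=\prod_iK_i$ and $d=\sum_id_i$. The unknown cost $f_i:K\to[0,1]$ is continuous and has a continuous partial gradient $F_i=\nabla_{x_i}f_i$. We write $F=(F_1,\dots,F_N)$, $|\cdot|$ for the Euclidean norm, and $\|y\|_M=\sqrt{y^{\mathrm T}My}$.

In round $t$, player $i$ chooses $X_{i,t}\in K_i$ and observes $Y_{i,t}\in[0,1]$. Given the past and all random draws used to choose $X_t$, the mean of $Y_{i,t}$ is $f_i(X_t)$. A method is *uncoupled* if no player uses the action sets, actions or observations of the others.

**Assumption 1.** For some $\alpha>0$ and all $x,y\in K$,
$$\langle F(x)-F(y),x-y\rangle\ge\alpha|x-y|^2 .$$

The game then has a unique Nash equilibrium $x^*$, possibly on the boundary, characterized by $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$. Hence
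$$\langle F(x),x-x^*\rangle\ge\alpha|x-x^*|^2\qquad(x\in K).\tag{1}$$
Each $f_i$ is also $\alpha$-strongly convex in $x_i$. Comparing its values at two points and at their midpoint gives
$$\operatorname{diam}(K_i)^2\le 8/\alpha .\tag{2}$$

Let $\mathcal G(\alpha,\beta,G)$ be the class of games satisfying Assumption 1 in which every $F_i$ is $\beta$-Lipschitz *in $x_i$* and satisfies $|F_i|\le G$. One of $\beta$ and $G$ may be infinite. Define
$$\varepsilon_\beta(T)=\frac{d\sqrt\beta}{\alpha^{3/2}\sqrt T},\qquad \varepsilon_G(T)=\frac{N^{1/3}(dG)^{2/3}}{\alpha^{4/3}T^{1/3}}.\tag{3}$$
Our goal is to show that the minimax value of $\mathbb E|X_T-x^*|^2$ over this class is $\min\{\varepsilon_\beta,\varepsilon_G\}$ up to logarithmic factors.

## 3. Main Result

Subsection 3.1 finds Gaussian policies that satisfy a joint chance constraint on any convex body. Subsection 3.2 builds the exploration rule from them and proves convergence. Subsection 3.3 tunes the resulting algorithm, and Subsection 3.4 discusses earlier work.

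### 3.1 Chance constraint satisfaction on a general convex body

Let $S\subset\mathbb R^n$ be a convex body. Its *entropic barrier* $R$ is the convex conjugate of $\theta\mapsto\ln\int_Se^{\langle\theta,y\rangle}dy$, shifted so that $\min R=0$. Appendix A lists the properties we use.

For an interior point $x$, the margin in direction $h\ne0$ is $m_x(h)=\max_{y\in S}\langle h,y-x\rangle$. Given a matrix $M\succeq\nabla^2R(x)$, define the norm
$$q(z)=\max\left\{\sup_{h\neq0}\frac{|\langle h,M^{-1/2}z\rangle|}{m_x(h)},\ \frac{|z|}{\sqrt n}\right\}.\tag{4}$$
Its first term is the largest fraction of any margin used by the displacements $\pm M^{-1/2}z$. Consequently,
$$q(z)\le\rho\quad\Longrightarrow\quad x+\rho^{-1}M^{-1/2}z\in S.\tag{5}$$

**Lemma 1.** The norm $q$ is 1-Lipschitz. There is a universal constant $C_0\ge6$ such that, for $L\ge\max\{2,\ln(n+1)\}$ and $z\sim\mathcal N(0,I_n)$,
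$$\Pr\{q(z)>C_0L-1\}\le e^{-L}.$$

*Proof.* Proposition 1 in Appendix A gives $q(z)\le|z|$ and $\mathbb Eq(z)\le2C_*L+1$. The first inequality makes $q$ 1-Lipschitz. By Gaussian concentration, $\Pr\{q>\mathbb Eq+\sqrt{2L}\}\le e^{-L}$. Since $\sqrt{2L}\le L$ and $2\le L$, we may take $C_0=2C_*+6$. ∎

Thus infinitely many linear constraints hold jointly at the cost of a logarithmic reduction of the step.

### 3.2 Automatic exploration adjustment for Gaussian play

The following condition covers smooth and Lipschitz costs at once.

**Assumption 2.** There are finite $\beta\ge\alpha$ and $\eta\ge0$ such that, for all $i$, all $x_{-i}$ and all $y,y'\in K_i$,
$$\langle F_i(y,x_{-i})-F_i(y',x_{-i}),\,y-y'\rangle\le\beta|y-y'|^2+\eta .$$

Fix a horizon $T$ and $\delta\in(0,1]$, and set
$$\kappa=\frac\beta\alpha,\quad L=\ln\frac{8\kappa dT}{\delta},\quad r=C_0L,\quad\rho=r\sqrt\kappa,\quad\gamma_t=4\rho r\sqrt{t+d}.\tag{6}$$

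Let $R_i$ be the entropic barrier of $K_i$, and let $x_{i,1}$ be its minimizer. In round $t$, the mean $x_{i,t}$ of player $i$'s policy is the minimizer of
$$\Psi_{i,t}(y)=\gamma_tR_i(y)+\frac\alpha2|y-x_{i,1}|^2+\sum_{s<t}\Big(\langle\hat g_{i,s},y-x_{i,s}\rangle+\frac\alpha2|y-x_{i,s}|^2\Big).\tag{7}$$
The gradient estimates $\hat g_{i,s}$ are defined in (10) below. Put
$$M_{i,t}=\gamma_t^{-1}\nabla^2\Psi_{i,t}(x_{i,t})=\nabla^2R_i(x_{i,t})+\frac{\alpha t}{\gamma_t}I,\tag{8}$$
and let $q_{i,t}$ be the norm (4) for $K_i$, $x_{i,t}$ and $M_{i,t}$.

The player draws $z_{i,t}\sim\mathcal N(0,I_{d_i})$ independently and follows the switching rule
$$X_{i,t}=\begin{cases}x_{i,t}+\rho^{-1}M_{i,t}^{-1/2}z_{i,t}&\text{if }q_{i,t}(z_{i,t})<r,\\[2pt] x_{i,t}&\text{otherwise.}\end{cases}\tag{9}$$
Every action is feasible by (5), because $r\le\rho$.

With the 1-Lipschitz cutoff $\chi_{i,t}(z)=\min\{1,(r-q_{i,t}(z))_+\}$, the gradient estimate is
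$$\hat g_{i,t}=\rho\,Y_{i,t}\,M_{i,t}^{1/2}\big(\chi_{i,t}(z_{i,t})\,z_{i,t}-\nabla\chi_{i,t}(z_{i,t})\big).\tag{10}$$
We set $\nabla\chi_{i,t}=0$ on the null set where it does not exist. The estimate is zero when exploration is off. When exploration is on, $|z_{i,t}|\le r\sqrt{d_i}$. Therefore
$$\|\hat g_{i,t}\|_{M_{i,t}^{-1}}\le2\rho r\sqrt{d_i}\le\gamma_t/2.\tag{11}$$

For the analysis, let $\zeta=e^{-L}$ and take the interior point $u=(1-\zeta)x^*+\zeta x_1$. Define
$$V_{i,t}=\Psi_{i,t}(u_i)-\Psi_{i,t}(x_{i,t}),\qquad V_t=\sum_iV_{i,t},\qquad b_{i,t}=\|u_i-x_{i,t}\|_{M_{i,t}}.$$
Write $\mathbb E_t$ for the expectation given the rounds before $t$.

**Lemma 2.** Under Assumptions 1 and 2,
$$\mathbb E_t\langle\hat g_t,x_t-u\rangle\ge\frac\alpha2|x_t-u|^2-\frac{d\gamma_t}{r^2t}-2N\eta-\frac4T .$$

The proof is in Appendix B. The next lemma holds along every trajectory.

**Lemma 3.** For every $t$,
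$$V_t\ge\frac{\alpha t}2|x_t-u|^2,\qquad \sum_ib_{i,t}\le N+\frac{2V_t}{\gamma_t},\tag{12}$$
and
$$V_t\le dL\gamma_t+4N+\frac{d\gamma_t}2+\sum_{s<t}\Big(\langle\hat g_s,u-x_s\rangle+\frac\alpha2|u-x_s|^2\Big).\tag{13}$$

*Proof.* The first inequality in (12) holds because $\Psi_{i,t}$ is $\alpha t$-strongly convex.

Let $\omega(a)=a-\ln(1+a)$. Property (P4) in Appendix A gives
$$\Psi_{i,t}(y)-\Psi_{i,t}(x_{i,t})\ge\gamma_t\,\omega\big(\|y-x_{i,t}\|_{M_{i,t}}\big).\tag{14}$$
Taking $y=u_i$ and using $\omega(a)\ge(a-1)/2$ proves the second inequality in (12).

Since $R_i\ge0$ and $\gamma_s$ increases, $\Psi_{i,s+1}(y)\ge\Psi_{i,s}(y)+\langle\hat g_{i,s},y-x_{i,s}\rangle$. For $0\le c\le1/2$ we have $\sup_{a\ge0}(ca-\omega(a))=-c-\ln(1-c)\le c^2$. Thus (14) and (11) imply
$$\Psi_{i,s}(x_{i,s})-\Psi_{i,s+1}(x_{i,s+1})\le\frac{\|\hat g_{i,s}\|^2_{M_{i,s}^{-1}}}{\gamma_s}\le\frac{\rho r\,d_i}{\sqrt{s+d}}.$$
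Summed over $i$ and $s<t$, the right side is at most $2\rho rd\sqrt{t+d}=d\gamma_t/2$. Since $\Psi_{i,1}(x_{i,1})=0$, this shows $-\sum_i\Psi_{i,t}(x_{i,t})\le d\gamma_t/2$.

Finally, $R_i(u_i)\le d_iL$ by (P3), and $\frac\alpha2|u-x_1|^2\le4N$ by (2). Substituting $u$ into (7) gives (13). ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let all players follow (6)–(10). There is a universal constant $C$ such that, with probability at least $1-\delta$, for all $t\le T$,
$$|X_t-x^*|^2\le CL^3\,\frac{d\sqrt{\kappa(t+d)}}{\alpha t}+\frac{48N\eta}{\alpha}.$$

*Proof.* Put
$$W_s=\langle\hat g_s,u-x_s\rangle,\qquad\xi_s=W_s-\mathbb E_sW_s,\qquad B_t=3dL\gamma_t+4N\eta t.$$
We insert Lemma 2 into (13), and the quadratic terms cancel. We also have $\sum_{s<t}d\gamma_s/(r^2s)\le d\gamma_t(1+\ln T)/r^2\le d\gamma_t/4$ and $4N+4\le d\gamma_t/4$. As $L\ge2$, we obtain
$$V_t\le d\gamma_t(L+1)+2N\eta t+\sum_{s<t}\xi_s\le\frac{B_t}2+\sum_{s<t}\xi_s.\tag{15}$$

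The size of $\xi_s$ is controlled by $V_s$ itself. Let $\tilde\xi_s=\xi_s\mathbf 1\{V_s\le B_s\}$. These are martingale differences, because $V_s$ is determined before round $s$.

Fix $t$. The ratio $B_s/\gamma_s$ is nondecreasing and at least $N$. So for $s<t$, on the event $\{V_s\le B_s\}$, inequality (12) gives
$$\rho\sum_ib_{i,s}\le S_t:=3\rho B_t/\gamma_t.$$
Proposition 2 in Appendix B then yields $\mathbb E_se^{\lambda\tilde\xi_s}\le e^{8\lambda^2S_t^2}$ for all real $\lambda$. By the Chernoff bound, with probability at least $1-e^{-L}$,
$$\sum_{s<t}\tilde\xi_s\le4S_t\sqrt{2tL}\le\frac{3\sqrt{2L}}{r}B_t\le\frac{B_t}2.\tag{16}$$
Since $Te^{-L}\le\delta$, (16) holds for all $t\le T$ with probability at least $1-\delta$.

On this event, $V_t\le B_t$ for all $t\le T$, by induction. Indeed, if $V_s\le B_s$ for all $s<t$, then $\tilde\xi_s=\xi_s$ for these $s$, and (15) and (16) give $V_t\le B_t$.

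We now use (12), (9) and (2), respectively, to get
$$|x_t-u|^2\le\frac{2B_t}{\alpha t},\qquad|X_t-x_t|^2\le\frac{dr^2\gamma_t}{\rho^2\alpha t}\le\frac{B_t}{\alpha t},\qquad|u-x^*|^2\le\frac{8N\zeta^2}\alpha\le\frac{B_t}{\alpha t}.$$
Hence $|X_t-x^*|^2\le12B_t/(\alpha t)$. Substituting (6) completes the proof. ∎

**Remark 1.** Uniform sampling from the ellipsoid $\{y:\|y-x\|_M=1\}$ has covariance $M^{-1}/d_i$. Lemma 1 permits covariance $M^{-1}/r^2$, where $r$ is logarithmic. This is the source of the gain in dimension. The further factor $1/\kappa$ in (9) balances bias against variance.

**Remark 2.** No Lipschitz constant of $F_i$ with respect to $x_{-i}$ appears. The proof of Lemma 2 applies (1) at the perturbed profile, and the cross terms vanish because the players explore independently.

### 3.3 Learning algorithm with the automatic exploration adjustment

Algorithm 1 collects the steps. It is uncoupled, and the players share only the numbers $\alpha,\beta,d,T,\delta$.

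> **Algorithm 1** (player $i$). Set the parameters (6). For $t=1,\dots,T$:
> 1. Minimize (7) to obtain $x_{i,t}$, and form $M_{i,t}$ by (8).
> 2. Draw $z_{i,t}$ and play $X_{i,t}$ according to (9).
> 3. Observe $Y_{i,t}$ and compute $\hat g_{i,t}$ by (10).

**Corollary 1.** Consider any game in $\mathcal G(\alpha,\beta,G)$ on any convex bodies, and let $T\ge d$. There is a universal constant $C'$ such that the following hold.

(a) If $\beta<\infty$, then with probability at least $1-\delta$, Algorithm 1 satisfies $|X_t-x^*|^2\le C'L^3\varepsilon_\beta(t)$ for all $d\le t\le T$.

(b) If $G<\infty$, let $\beta_0=(NG^2/d)^{2/3}(\alpha T)^{1/3}$ and run Algorithm 1 with $\max\{\alpha,\beta_0\}$ in place of $\beta$. Then $|X_T-x^*|^2\le C'L^3\varepsilon_G(T)$ with probability at least $1-\delta$.

With $\delta=1/T$, both bounds also hold in expectation.

*Proof.* Part (a) is Theorem 1 with $\eta=0$.

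For (b), note that $\varepsilon_{\beta_0}(T)=NG^2/(\alpha\beta_0)=\varepsilon_G(T)$. Suppose first that $\beta_0\ge\alpha$. The inequality $2Ga\le\beta_0a^2+G^2/\beta_0$ shows that Assumption 2 holds with $\beta_0$ and $\eta=G^2/\beta_0$, so Theorem 1 applies.

Suppose next that $\beta_0<\alpha$. Assumption 1 gives $\operatorname{diam}K_i\le2G/\alpha$. Every feasible profile then satisfies $|X_T-x^*|^2\le4NG^2/\alpha^2\le4\varepsilon_G(T)$.

Whenever Theorem 1 is used, its failure event adds at most $8N/(\alpha T)$ to the expectation, by (2). This is absorbed in $C'$. ∎

**Remark 3.** For boxes and simplices, the logarithmic barrier can replace the entropic one, and only the constants change. Its parameter is at most $2d_i$. The displacement toward each facet, divided by that facet's margin, has variance at most one. Lemma 1 therefore follows from Bonferroni's inequality, as in Okawa et al. (2020).

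### 3.4 Comparison with related work

Bravo et al. (2018) proved the rate $T^{-1/3}$ for games with Lipschitz gradients. Drusvyatskiy et al. (2022) sharpened the analysis of that method to $T^{-1/2}$, under additional smoothness and with constants that depend on the inradius of the action sets. Tatarenko and Kamgarpour (2022) obtained the same exponent with Gaussian exploration.

The closest result is that of Ba et al. (2021), who prove $\tilde O(d/\sqrt T)$ in expectation by sampling from barrier ellipsoids. Their notation suppresses the barrier parameter $\nu$. This kind of analysis gives $d\sqrt\nu$ after tuning (Hazan and Levy, 2014). For cubes and simplices, $\nu$ is at least the dimension of the set (Nesterov and Nemirovskii, 1994), so the bound for two players is $d^{3/2}/\sqrt T$. For a single player, Ito (2020) removed the extra $\sqrt d$ when the minimizer is interior.

Corollary 1 removes this factor in games, for all sets and wherever the equilibrium lies. It also holds with high probability and does not depend on the interaction strength. Section 4 shows that its dependence on $\beta$ and $G$ is optimal.

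Several ingredients come from earlier work.

- Margin-scaled Gaussian exploration with a switch is due to Okawa et al. (2020). They use a scalar variance and remark that a general covariance is hard to derive.
- The update (7) is essentially that of Hazan and Levy (2014).
- The geometric input to Lemma 1 is a theorem of Bizeul and Klartag (2025).
- Gaussians shaped by barrier Hessians are used for sampling from polytopes (Sachdeva and Vishnoi, 2016). Gaussian exploration controlled by mean width appears in Fokkema et al. (2024).
- Assumption 2 imitates the inexact oracles of Devolder et al. (2014).
- The hypercube reduction in Section 4 is standard in zeroth-order lower bounds (Shamir, 2013; Akhavan et al., 2020).

## 4. Optimality Verification

This section verifies that both terms in (3) are necessary. We allow a central learner that selects all actions, sees all observations, and finally outputs any estimate $\hat x$.

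### 4.1 Hard instances

Let $N$ be even and let $d_i=n$ for all $i$. Suppose that $8\alpha\le\beta\le\infty$, that $G<\infty$, and that
$$T\ge8n^2\max\{(\alpha/G^2)^2,\ (G^2/\alpha)^4\}.\tag{17}$$
Each $K_i$ is the Euclidean ball of radius $D=\min\{G/(4\alpha),1/(4G)\}$ centered at the origin. Define $b,c,\tau,a>0$ by
$$b=\min\Big\{\frac\beta8,\ \frac12\Big(\frac{G^4\alpha T}{n^2}\Big)^{1/3}\Big\},\quad c=\sqrt{2\alpha b},\quad c\tau^2=\frac1{8\sqrt T},\quad a=\frac{c\tau}{2\alpha}.$$
These choices and (17) give
$$b\ge\alpha,\qquad T\ge n^2,\qquad nb^2\tau^2=\frac{nb^{3/2}}{8\sqrt{2\alpha T}}\le\frac{G^2}{32}.\tag{18}$$

Let $P,Q:\mathbb R\to\mathbb R$ vanish at $0$ and have derivatives
$$P'(s)=\max\{-\tau,\min\{s,\tau\}\},\qquad Q'(s)=c\,(\tau-|P'(s)|).$$
Then $0\le P(s)\le\tau|s|$ and $|Q(s)|\le c\tau^2/2$.

Divide the players into pairs. A pair with actions $x,y\in\mathbb R^n$ receives its own hidden signs $\theta\in\{-1,1\}^n$ and has the costs
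$$\begin{aligned}f_{\rm first}&=\tfrac12+\alpha|x|^2+\sum_j\big(bP(x_j-y_j)+\theta_jQ(x_j-y_j)\big),\\ f_{\rm second}&=\tfrac12+\alpha|y|^2+\sum_j\big(bP(x_j-y_j)-\theta_jQ(x_j-y_j)\big).\end{aligned}$$
Given the actions, the observations are independent Bernoulli variables with these means.

The perturbation $Q$ varies along $x_j-y_j$, where the game has large curvature $b$. Because the two players receive it with opposite signs, it moves the equilibrium along $x_j+y_j$, where the curvature is only of order $\alpha$.

**Lemma 4.** Each of these games belongs to $\mathcal G(\alpha,\beta,G)$ and has costs in $[1/4,3/4]$. The whole map $F$ is $\beta$-Lipschitz. The equilibrium of each pair is $x=y=-a\theta$.

*Proof.* The map $F$ splits into two-dimensional blocks. With $s=x_j-y_j$, block $j$ is
$$\big(2\alpha x_j+bP'(s)+\theta_jQ'(s),\ \ 2\alpha y_j-bP'(s)+\theta_jQ'(s)\big).\tag{19}$$

*Monotonicity.* Let $\Delta$ denote the difference between two points of a block, and put $e^2=(\Delta x_j)^2+(\Delta y_j)^2$. We have $\Delta P'\,\Delta s\ge(\Delta P')^2$ and $|\Delta Q'|\le c|\Delta P'|$. The inner product in Assumption 1 is therefore at least
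$$2\alpha e^2+b(\Delta P')^2-c|\Delta P'|\sqrt2\,e\ \ge\ 2\alpha e^2-\frac{c^2}{2b}e^2=\alpha e^2 .$$

*Regularity.* The block (19) has Lipschitz constant at most $2\alpha+2b+2c\le\beta$. By (18), $c\le\sqrt2\,b$, and so
$$|F_i|\le2\alpha D+(b+c)\tau\sqrt n\le G.$$

*Range.* Each cost differs from $1/2$ by at most
$$\alpha D^2+2Db\tau\sqrt n+\frac{nc\tau^2}2\le\frac1{16}+\frac1{10}+\frac1{16}<\frac14 .$$

*Equilibrium.* The block (19) vanishes at $x_j=y_j=-a\theta_j$, so it suffices to check that $na^2\le D^2$. By (18),
$$na^2=\frac{nb^2\tau^2}{2\alpha b}\le\frac{G^2}{64\alpha^2}.$$
By the definition of $b$ and by (17),
$$na^2=\frac{nc}{32\alpha^2\sqrt T}\le\frac{(nG)^{2/3}}{32\alpha^{4/3}T^{1/3}}\le\frac1{32G^2}.$$
Together these give $na^2\le D^2$. ∎

### 4.2 Lower bound

**Theorem 2.** Under the conditions of Subsection 4.1, for every centralized learner using $T$ rounds there is a game in $\mathcal G(\alpha,\beta,G)$ with
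$$\mathbb E|\hat x-x^*|^2\ge\frac1{256}\min\{\varepsilon_\beta(T),\varepsilon_G(T)\}.$$

*Proof.* Draw all $d/2$ signs uniformly and independently. Flipping one sign changes two costs, each by at most $c\tau^2$ at every profile.

For Bernoulli means $p,p'\in[1/4,3/4]$, the relative entropy is at most $\frac{16}3(p-p')^2$. By the chain rule, the relative entropy between the two laws of the entire interaction is at most
$$2T\cdot\frac{16}3(c\tau^2)^2=\frac16.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Hence every guess of that sign is wrong with probability at least $1/4$.

Within a pair, guess $\theta_j$ as the sign of $-(\hat x_j+\hat y_j)$, breaking ties arbitrarily. When this guess is wrong, $(\hat x_j,\hat y_j)$ is at squared distance at least $2a^2$ from $(-a\theta_j,-a\theta_j)$. Averaging over the signs gives
$$\mathbb E|\hat x-x^*|^2\ge\frac d2\cdot\frac14\cdot2a^2=\frac{d\sqrt{2\alpha b}}{128\,\alpha^2\sqrt T}.$$
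The two possible values of $b$ give $\varepsilon_\beta(T)/256$ and $\varepsilon_G(T)/128$. Some choice of signs attains at least the average. ∎

If $G=\infty$, apply the theorem to the subclass with $G^2=\alpha$. This gives the lower bound $\varepsilon_\beta(T)/256$ for all $T\ge n^2(\beta/\alpha)^3$. Corollary 1 and Theorem 2 therefore match up to the factor $O(L^3)$.

**Remark 4.** For a single convex loss with values in $[0,1]$, regret $\tilde O(d^{3/2}\sqrt T)$ is attainable without smoothness (Bakhtiari et al., 2026). If the loss is $\alpha$-strongly convex, the average action then has squared error $\tilde O(d^{3/2}/(\alpha\sqrt T))$, whatever $\beta$ is.

Theorem 2 rules out any such guarantee in games. With two players, one coordinate each and no bound on curvature, the optimal exponent is $1/3$, compared with $1/2$ for optimization. In this sense, the question of Ba et al. (2021) has an affirmative answer.

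## 5. Conclusion and Future Work

We determined the minimax last-iterate error of bandit learning in strongly monotone games, up to logarithmic factors. Gaussian exploration adjusted to a joint chance constraint attains it on arbitrary convex action sets, with every action feasible. In the worst case, central coordination improves the rate by at most a logarithmic factor.

Some questions remain. The bounds differ by $O(L^3)$, and the lower bound is proved for paired players of equal dimension, with $\beta\ge8\alpha$ and $T$ as in (17). The algorithm needs the curvature parameters. We have not analyzed the cost of evaluating the entropic barrier on general bodies. Finally, the hard instances are general-sum, so the optimal dependence on $\beta$ in zero-sum games is open.

## Appendix A. Property of the entropic barrier

The entropic barrier $R$ of a convex body $S\subset\mathbb R^n$ is a self-concordant barrier with parameter $n$ (Bubeck and Eldan, 2015; Chewi, 2021). We use the following facts, in which $x$ is an interior point. Property (P1) is exponential-family duality, and (P2)–(P4) are in Nesterov (2004, Chapter 4).

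- **(P1)** The log-concave density on $S$ proportional to $e^{\langle\nabla R(x),y\rangle}$ has mean $x$ and covariance $\nabla^2R(x)^{-1}$.
- **(P2)** If $\|y\|_{\nabla^2R(x)}\le1$, then $x+y\in S$.
- **(P3)** For $y\in S$ and $\zeta\in(0,1]$, we have $R((1-\zeta)y+\zeta x)\le R(x)+n\ln(1/\zeta)$.
- **(P4)** If $\Psi$ is $R$ plus a convex quadratic and is minimized at $x$, then $\Psi(y)-\Psi(x)\ge\omega(\|y-x\|_{\nabla^2\Psi(x)})$ for every interior point $y$.

We also use Theorem 1.5 of Bizeul and Klartag (2025), combined with the bound of Klartag (2023) on the KLS constant.

- **(P5)** There is a universal $C_*\ge2$ with the following property. Let $n\ge2$, let $Z$ be a log-concave random vector in $\mathbb R^n$ with mean zero and identity covariance, and let $z\sim\mathcal N(0,I_n)$. For every convex, positively homogeneous $p:\mathbb R^n\to[0,\infty)$,
$$\mathbb Ep(z)\le C_*\ln(n+1)\,\mathbb Ep(Z).$$

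**Proposition 1.** The norm (4) satisfies $q(z)\le|z|$, and $\mathbb Eq(z)\le2C_*\ln(n+1)+1$ for $z\sim\mathcal N(0,I_n)$.

*Proof.* Let $p(y)=\sup_{h\ne0}\langle h,y\rangle/m_x(h)$, which is the gauge of $S-x$, and let $H=\nabla^2R(x)$. By (P2),
$$p(\pm M^{-1/2}z)\le\|M^{-1/2}z\|_H\le|z|.$$
This proves the first claim, and also the second when $n=1$.

Now let $n\ge2$, and let $U$ have the density in (P1). The vector $Z=H^{1/2}(U-x)$ is log-concave, centered and has identity covariance. Since $U\in S$, it satisfies $p(H^{-1/2}Z)\le1$. Hence (P5) gives $\mathbb Ep(H^{-1/2}z)\le C_*\ln(n+1)$.

Because $M^{-1}\preceq H^{-1}$, the vector $H^{-1/2}z$ has the law of $M^{-1/2}z$ plus an independent centered Gaussian. By Jensen's inequality, the same bound holds for $\mathbb Ep(\pm M^{-1/2}z)$. Finally, bound the maximum in (4) by the sum of its three parts and use $\mathbb E|z|\le\sqrt n$. ∎

## Appendix B. Property of the Gaussian policy

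Throughout this appendix we fix a round $t$, condition on the past, and drop the index $t$.

*Proof of Lemma 2.*

**Step 1: a bound on gradients.** Fix $X\in K$ and let $\varphi=f_i(\cdot,X_{-i})$. For $y\in K_i$, convexity gives $\langle F_i(X),y-X_i\rangle\le1$. Assumption 2, inequality (2) and convexity give
$$\langle F_i(X),y-X_i\rangle\ge\langle\nabla\varphi(y),y-X_i\rangle-8\kappa-\eta\ge-1-8\kappa-\eta .$$
Therefore
$$|\langle F_i(X),y-y'\rangle|\le10\kappa+\eta\qquad(y,y'\in K_i).\tag{20}$$

**Step 2: the mean of the estimate.** Condition also on $X_{-i}$, which is independent of $z_i$. On the set $\{q_i\le r\}$, define
$$h(z)=f_i(x_i+\rho^{-1}M_i^{-1/2}z,\,X_{-i}).$$
The product $\chi_ih$, extended by zero, is Lipschitz and compactly supported. Gaussian integration by parts gives
$$\mathbb E[h\,(\chi_iz_i-\nabla\chi_i)]=\mathbb E[\chi_i\nabla h].$$
Hence $\mathbb E\hat g_i=\mathbb E[\chi_i(z_i)F_i(X)]$.

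Lemma 1 shows that $\Pr\{\chi_i(z_i)<1\}\le\zeta$. By (20), removing the factors $\chi_i$ changes $\mathbb E\langle\hat g,x-u\rangle$ by at most $N\zeta(10\kappa+\eta)$. Replacing $u$ by $x^*$ changes it by at most the same amount, because $u-x^*=\zeta(x_1-x^*)$. Thus
$$\mathbb E\langle\hat g,x-u\rangle\ge\mathbb E\langle F(X),X-x^*\rangle-\mathbb E\langle F(X),X-x\rangle-2N\zeta(10\kappa+\eta).\tag{21}$$

**Step 3: monotonicity.** The norm $q_i$ is symmetric, so $\mathbb EX=x$. By (1), Jensen's inequality and (2),
$$\mathbb E\langle F(X),X-x^*\rangle\ge\alpha|x-x^*|^2\ge\frac\alpha2|x-u|^2-8N\zeta^2.\tag{22}$$

**Step 4: the bias.** The displacement $X_i-x_i$ has mean zero and is independent of $X_{-i}$. We may therefore subtract $F_i(x_i,X_{-i})$ and apply Assumption 2:
$$\mathbb E\langle F_i(X),X_i-x_i\rangle=\mathbb E\langle F_i(X)-F_i(x_i,X_{-i}),X_i-x_i\rangle\le\frac{\beta\operatorname{tr}M_i^{-1}}{\rho^2}+\eta\le\frac{d_i\gamma_t}{r^2t}+\eta.\tag{23}$$
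The last inequality uses (8) and $\rho^2=\kappa r^2$.

Combine (21)–(23), and use $2N\zeta\eta\le N\eta$ and $20\kappa N\zeta+8N\zeta^2\le28\kappa d\zeta\le4/T$. ∎

**Proposition 2.** Let $W=\langle\hat g,u-x\rangle$, and suppose that $\rho\sum_ib_i\le S$ for some $S>0$. Then, for all real $\lambda$,
$$\mathbb Ee^{\lambda(W-\mathbb EW)}\le e^{8\lambda^2S^2}.$$

*Proof.* Let $Z_i$ be the component of $z_i$ along a unit vector parallel to $M_i^{1/2}(u_i-x_i)$. It is standard normal. Since $|Y_i|$, $|\chi_i|$ and $|\nabla\chi_i|$ are at most one, (10) gives
$$|W|\le\rho\sum_ib_i(1+|Z_i|).$$

Let $W'$ be an independent copy of $W$. Jensen's inequality, symmetry and the convexity of $\cosh$ yield
$$\mathbb Ee^{\lambda(W-\mathbb EW)}\le\mathbb E\cosh\big(\lambda(W-W')\big)\le\mathbb E\cosh(2\lambda W)\le\mathbb E\cosh\big(2\lambda S(1+|Z_1|)\big).$$
The last step applies convexity with the weights $\rho b_i/S$, whose sum is at most one. Using convexity once more, the right side is at most
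$$\tfrac12\cosh(4\lambda S)+\tfrac12\mathbb E\cosh(4\lambda SZ_1)\le e^{8\lambda^2S^2}.\qquad∎$$
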